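# Two viscosity sequences in the split equality common fixed-point problem of demicontractive mappings: a necessary and sufficient condition for convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel viscosity algorithm of Wang and Fang for the multiple-set split equality common fixed-point problem uses the same viscosity sequence in both spaces. We give each space its own sequence, and assume only that the sum of the two tends to zero and is not summable. Under the usual demiclosedness and step-size hypotheses, the algorithm converges strongly for all consistent demicontractive problems in Hilbert spaces if and only if the two sequences satisfy a balance condition and a mixing condition. Balance determines the weights in the variational inequality solved by the limit. If mixing fails, the iterates are unbounded for some uniquely solvable problem in $\ell_2$. For example, if the spaces receive the weight $1/(k+2)$ in turns, each for $\lceil j^\nu\rceil$ steps in round $j$, then convergence for all problems holds exactly when $\nu\leqslant1$. For a class of intermittent sequences, the failure already occurs with linear isometries.

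**Keywords:** Split equality common fixed-point problem, demicontractive mapping, viscosity approximation, strong convergence.

**2020 MSC:** 47H09, 47J25, 47J26.

## 1. Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators. Extending the split feasibility problem of Censor and Elfving [2], Moudafi and Al-Shemas [11] considered the split equality fixed point problem for mappings $U:H_1\to H_1$ and $T:H_2\to H_2$:

$$\text{find } x\in F(U),\ y\in F(T)\ \text{ such that } Ax=By. \tag{1.1}$$

Here $F(\cdot)$ denotes the fixed point set. Its version for finite families, studied in [16], is the multiple-set split equality common fixed-point problem (MSECFP):

$$\text{find } x\in\bigcap_{i=1}^pF(U_i),\ y\in\bigcap_{j=1}^qF(T_j)\ \text{ such that } Ax=By. \tag{1.2}$$

In 2016, Zhao and Wang [17] solved (1.1) for quasi-nonexpansive mappings by a viscosity method. In 2017, Wang and Fang [14] treated (1.2) for demicontractive mappings. From $(x_k,y_k)$ they compute

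$$\begin{cases}u_k=x_k-\gamma_kA^*(Ax_k-By_k), & \widetilde u_k=\alpha_k^0u_k+\sum_{i=1}^p\alpha_k^iU_iu_k,\\ v_k=y_k+\gamma_kB^*(Ax_k-By_k), & \widetilde v_k=\beta_k^0v_k+\sum_{j=1}^q\beta_k^jT_jv_k,\end{cases} \tag{1.3}$$

and then, with two contractions $f_1,f_2$,

$$x_{k+1}=t_kf_1(x_k)+(1-t_k)\widetilde u_k,\qquad y_{k+1}=t_kf_2(y_k)+(1-t_k)\widetilde v_k. \tag{1.4}$$

One of their improvements on [17] is that each space has its own relaxation parameters [14, Remark 3.7(b)]. Each space also has its own contraction, but the sequence $\{t_k\}$ is still shared. This suggests a question.

*If the second equation of (1.4) uses another sequence $\{s_k\}$, for which pairs $\{t_k\},\{s_k\}$ does the algorithm always converge, and what is its limit?*

We have not found this question in the literature. The later algorithms of Li, Tan and Zhou [5] also share one sequence. Sulaver [13] recently found sharp thresholds for split viscosity iterations, but they compare a single viscosity sequence with vanishing resolvent and relaxation parameters. When $s_k/t_k$ is a positive constant, the algorithm is essentially the hybrid steepest descent method in $H_1\times H_2$; see Yamada [15], Maingé [6] and Cegielski [1]. That theory uses a strongly monotone correction at every step. It does not cover, for instance, spaces that receive viscosity in turns.

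To state the answer, let

$$t_k,s_k\in[0,1),\qquad \sigma_k:=t_k+s_k\to0,\qquad \sum_{k=0}^\infty\sigma_k=\infty. \tag{1.5}$$

For an interval of integers $J=[m,n)=\{m,\dots,n-1\}$, put $|J|=n-m$ and $t(J)=\sum_{k\in J}t_k$, and define $s(J)$ and $\sigma(J)$ likewise. We call $J_l=[m_l,n_l)$ a *sequence of windows* if $m_l\to\infty$ and $\sup_l\sigma(J_l)<\infty$. Put

$$\mathcal G(J)=\min_{\lambda_m,\dots,\lambda_n\in[0,1]}\ \sum_{k\in J}\big[(\lambda_{k+1}-\lambda_k)^2+t_k\lambda_k^2+s_k(1-\lambda_k)^2\big]. \tag{1.6}$$

This is the effective conductance of a chain of unit resistors whose $k$-th node is joined to two terminals by conductances $t_k$ and $s_k$. Our two conditions are the following.

**(Bal)** There is $\theta\in[0,1]$ such that $t(J_l)-\theta\sigma(J_l)\to0$ for every sequence of windows.

**(Mix)** There are $L,c>0$ such that $\mathcal G(J)\geqslant c$ whenever $\sigma(J)\geqslant L$.

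We prove that the algorithm converges for all data satisfying (A1)–(A4) below if and only if (Bal) and (Mix) hold. In that case $0<\theta<1$, and the limit is the solution $(x^*,y^*)$ of (1.2) for which

$$\theta\langle(I-f_1)x^*,x-x^*\rangle+(1-\theta)\langle(I-f_2)y^*,y-y^*\rangle\geqslant0 \tag{1.7}$$

for every solution $(x,y)$ of (1.2).

Condition (Bal) is an averaging condition of the kind used by Kushner and Clark [4]. Condition (Mix) is needed because the error can pass through the coupling $Ax=By$ and stay in whichever space is not receiving viscosity. In (1.6), $\lambda_k$ represents the share of the error lying in $H_1$, and $(\lambda_{k+1}-\lambda_k)^2$ is the cost of moving it. A related failure is known for linear evolution equations with intermittent damping; see Hante, Sigalotti and Tucsnak [3].

## 2. Preliminaries

We give $H_1\times H_2$ the product inner product, write $\rightharpoonup$ for weak convergence, and denote the solution set of (1.2) by $\Gamma$. Condition (1.5) is assumed throughout. The letter $C$ denotes positive constants that may change from line to line.

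A mapping $U$ with $F(U)\ne\emptyset$ is *$\tau$-demicontractive*, $0\leqslant\tau<1$, if

$$\|Uu-x\|^2\leqslant\|u-x\|^2+\tau\|u-Uu\|^2\quad\text{for all } u \text{ and all } x\in F(U).$$

It is *quasi-nonexpansive* if this holds with $\tau=0$. The mapping $I-U$ is *demiclosed at the origin* if $u_n\rightharpoonup u$ and $u_n-Uu_n\to0$ imply $u\in F(U)$.

We use the hypotheses of [14, Theorem 3.3], with arbitrary contraction constants.

* **(A1)** Each $U_i$ is $\tau$-demicontractive, each $T_j$ is $\mu$-demicontractive, all $I-U_i$ and $I-T_j$ are demiclosed at the origin, and $\Gamma\neq\emptyset$.
* **(A2)** $f_1:H_1\to H_1$ and $f_2:H_2\to H_2$ are $\rho$-Lipschitzian with $\rho<1$.
* **(A3)** $(\alpha_k^i)_{i=0}^p$ and $(\beta_k^j)_{j=0}^q$ are convex weights with $\liminf\alpha_k^0>\tau$, $\liminf\beta_k^0>\mu$, and $\liminf\alpha_k^i>0$, $\liminf\beta_k^j>0$ for all $i,j$.
* **(A4)** $0<\inf\gamma_k\leqslant\sup\gamma_k<2/(\|A\|^2+\|B\|^2)$.

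**Lemma 2.1** ([8, Proposition 2.1]). *The fixed point set of a demicontractive self-mapping of a Hilbert space is closed and convex. Hence $\Gamma$ is closed and convex.*

**Lemma 2.2** ([15, Proposition 2.7]). *If $\Psi$ is a Lipschitzian, strongly monotone operator on a Hilbert space and $D$ is a nonempty closed convex set, then exactly one $z\in D$ satisfies $\langle\Psi z,w-z\rangle\geqslant0$ for all $w\in D$.*

The next lemma is contained in the proof of [14, Theorem 3.3]. For any sequence $z_k=(x_k,y_k)$, define $\widetilde z_k=(\widetilde u_k,\widetilde v_k)$ by (1.3), and define $r_k\geqslant0$ by

$$r_k^2=\|Ax_k-By_k\|^2+\sum_{i=1}^p\|u_k-U_iu_k\|^2+\sum_{j=1}^q\|v_k-T_jv_k\|^2 .$$

**Lemma 2.3.** *Assume (A1), (A3) and (A4). There are $c_0,C_0>0$ such that, for all large $k$ and all $w\in\Gamma$,*

$$\|\widetilde z_k-w\|^2\leqslant\|z_k-w\|^2-c_0r_k^2,\qquad\|\widetilde z_k-z_k\|\leqslant C_0r_k. \tag{2.1}$$

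*Moreover, if $r_{k_l}\to0$ and $z_{k_l}\rightharpoonup w$ along a subsequence, then $w\in\Gamma$.*

*Proof.* Let $w=(x,y)\in\Gamma$. Expanding the squares and using $Ax=By$ gives

$$\|u_k-x\|^2+\|v_k-y\|^2\leqslant\|z_k-w\|^2-\gamma_k\big[2-\gamma_k(\|A\|^2+\|B\|^2)\big]\|Ax_k-By_k\|^2.$$

Demicontractivity says that $2\langle u_k-U_iu_k,u_k-x\rangle\geqslant(1-\tau)\|u_k-U_iu_k\|^2$. With the convexity of $\|\cdot\|^2$, this yields

$$\|\widetilde u_k-x\|^2\leqslant\|u_k-x\|^2-(\alpha_k^0-\tau)\sum_{i=1}^p\alpha_k^i\|u_k-U_iu_k\|^2,$$

and similarly for $\widetilde v_k$. This proves the first inequality in (2.1). The second is immediate from (1.3). In the last assertion we also have $(u_{k_l},v_{k_l})\rightharpoonup w$, so demiclosedness and the weak continuity of $A$ and $B$ give $w\in\Gamma$. □

**Lemma 2.4.**

1. *If $J_1,\dots,J_r$ are disjoint subintervals of $J$, then $\mathcal G(J)\geqslant\sum_j\mathcal G(J_j)$.*
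2. *With the convention $1/0=\infty$,*
$$\Big(\frac1{t(J)}+\frac1{s(J)}+|J|\Big)^{-1}\leqslant\mathcal G(J)\leqslant\min\{t(J),s(J)\}.$$
3. *Suppose that all large integers are partitioned into finite intervals $J_j$ with $\min\{t(J_j),s(J_j),1/|J_j|\}\geqslant\varepsilon\sigma(J_j)$ for a fixed $\varepsilon>0$. Then (Mix) holds.*

*Proof.* For (1), restrict a minimizer for $J$ to each $J_j$.

For the upper bound in (2), take $\lambda\equiv1$ or $\lambda\equiv0$. For the lower bound, let $\lambda_-$ and $\lambda_+$ be the least and greatest of the $\lambda_k$. The sum in (1.6) is at least

$$t(J)\lambda_-^2+(\lambda_+-\lambda_-)^2/|J|+s(J)(1-\lambda_+)^2.$$

Since $\lambda_-+(\lambda_+-\lambda_-)+(1-\lambda_+)=1$, the Cauchy–Schwarz inequality gives the bound.

In (3) we have $\sigma(J_j)\leqslant1/\varepsilon$ and, by (2), $\mathcal G(J_j)\geqslant\varepsilon\sigma(J_j)/3$. Hence (1) gives $\mathcal G(J)\geqslant\varepsilon(\sigma(J)-C)/3$ for every $J$. □

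## 3. Main results

We first prove convergence under (Bal) and (Mix), and then show that both conditions are necessary.

**Algorithm 3.1.** Choose $z_0=(x_0,y_0)\in H_1\times H_2$. Given $z_k=(x_k,y_k)$, compute $\widetilde u_k,\widetilde v_k$ by (1.3) and put

$$x_{k+1}=t_kf_1(x_k)+(1-t_k)\widetilde u_k,\qquad y_{k+1}=s_kf_2(y_k)+(1-s_k)\widetilde v_k. \tag{3.1}$$

For $0<\theta<1$, the operator $(x,y)\mapsto(\theta(I-f_1)x,(1-\theta)(I-f_2)y)$ is Lipschitzian and strongly monotone, with modulus $(1-\rho)\min\{\theta,1-\theta\}$. By Lemmas 2.1 and 2.2, inequality (1.7) has a unique solution $z^*=(x^*,y^*)\in\Gamma$. We write

$$X_k=\|x_k-x^*\|,\quad Y_k=\|y_k-y^*\|,\quad a_k=X_k^2+Y_k^2,\quad D_k=r_k^2+t_kX_k^2+s_kY_k^2,$$

$$\Phi_k=2t_k\langle f_1(x^*)-x^*,x_{k+1}-x^*\rangle+2s_k\langle f_2(y^*)-y^*,y_{k+1}-y^*\rangle .$$

**Lemma 3.2.** *Assume (A1)–(A4) and let $0<\theta<1$. There are $\kappa,C>0$ such that, for all large $k$,*

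$$a_{k+1}\leqslant a_k-\kappa D_k+\Phi_k, \tag{3.2}$$

$$\|z_{k+1}-z_k\|^2\leqslant C(D_k+\sigma_k^2). \tag{3.3}$$

*Proof.* Write

$$x_{k+1}-x^*=\big[(1-t_k)(\widetilde u_k-x^*)+t_k(f_1(x_k)-f_1(x^*))\big]+t_k(f_1(x^*)-x^*).$$

The inequality $\|a+b\|^2\leqslant\|a\|^2+2\langle b,a+b\rangle$ and convexity give

$$X_{k+1}^2\leqslant(1-t_k)\|\widetilde u_k-x^*\|^2+t_k\rho^2X_k^2+2t_k\langle f_1(x^*)-x^*,x_{k+1}-x^*\rangle.$$

Let $\kappa_0=(1-\rho^2)/2$. We estimate the term $-t_k\|\widetilde u_k-x^*\|^2$ by means of

$$\|\widetilde u_k-x^*\|^2\geqslant(1-\kappa_0)X_k^2-\kappa_0^{-1}\|\widetilde u_k-x_k\|^2.$$

Adding the corresponding inequality for $Y_{k+1}^2$ and using (2.1), we get

$$a_{k+1}\leqslant a_k-(c_0-\kappa_0^{-1}C_0^2\sigma_k)r_k^2-\kappa_0(t_kX_k^2+s_kY_k^2)+\Phi_k.$$

Since $\sigma_k\to0$, this proves (3.2). Next, $\|f_1(x_k)-\widetilde u_k\|\leqslant2X_k+\|f_1(x^*)-x^*\|+C_0r_k$, and similarly in $H_2$. Thus

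$$\|z_{k+1}-\widetilde z_k\|\leqslant C(t_kX_k+s_kY_k+\sigma_kr_k+\sigma_k). \tag{3.4}$$

Together with (2.1), this gives (3.3). □

The next lemma replaces the usual pointwise estimate of $\Phi_k$ by an estimate over windows. It identifies two weak limits by a variant of Opial's argument [12].

**Lemma 3.3.** *Assume (A1)–(A4) and (Bal) with $0<\theta<1$. If $\{z_k\}$ is bounded, then*

$$\limsup_{l\to\infty}\sum_{k\in J_l}\Phi_k\leqslant0\quad\text{for every sequence of windows } J_l.$$

*Proof.* By (2.1), $\{r_k\}$ is bounded, so (3.4) gives $\|z_{k+1}-\widetilde z_k\|\leqslant C_1\sigma_k$ for some $C_1$. Hence, for $w\in\Gamma$ and large $k$,

$$\|z_{k+1}-w\|\leqslant\|z_k-w\|+C_1\sigma_k,\qquad\|z_{k+1}-w\|^2\leqslant\|z_k-w\|^2-c_0r_k^2+C_w\sigma_k. \tag{3.5}$$

This has two consequences.

(a) The sums $\sum_{k\in J_l}r_k^2$ are bounded.

(b) For $w,w'\in\Gamma$, the total variation of $k\mapsto\langle z_k,w-w'\rangle$ on $J_l$ is bounded uniformly in $l$.

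To see (b), note that $\|z_k-w\|^2$ is bounded and that its positive increments on $J_l$ sum to at most $C_w\sigma(J_l)$. Its total variation is therefore bounded. Moreover, $2\langle z_k,w-w'\rangle$ differs from $\|z_k-w'\|^2-\|z_k-w\|^2$ by a constant.

Pass to a subsequence that attains the upper limit and satisfies $\sigma(J_l)\to\Lambda$. The case $\Lambda=0$ is trivial, so let $\Lambda>0$. Then $t(J_l)\to\theta\Lambda$ and $s(J_l)\to(1-\theta)\Lambda$, and we may assume that

$$\frac1{t(J_l)}\sum_{k\in J_l}t_kz_k\rightharpoonup w,\qquad\frac1{s(J_l)}\sum_{k\in J_l}s_kz_k\rightharpoonup w'.$$

We claim that $w\in\Gamma$. Let $\bar w$ be the metric projection of $w$ onto $\Gamma$, and let $\varepsilon>0$. There is $\delta>0$ such that

$$\langle w-\bar w,z_k-\bar w\rangle\leqslant\varepsilon\quad\text{for all large } k \text{ with } r_k\leqslant\delta.$$

Otherwise Lemma 2.3 would give a weak cluster point $w''\in\Gamma$ with $\langle w-\bar w,w''-\bar w\rangle\geqslant\varepsilon$, which is impossible. By (a), only boundedly many $k\in J_l$ have $r_k>\delta$, and their total weight tends to zero. Averaging gives $\|w-\bar w\|^2\leqslant\varepsilon$. Thus $w\in\Gamma$, and likewise $w'\in\Gamma$.

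By (Bal), the sums of $(1-\theta)t_k-\theta s_k=t_k-\theta\sigma_k$ over the initial subintervals of $J_l$ tend to zero uniformly. Summation by parts and (b) give

$$0=\lim_{l\to\infty}\sum_{k\in J_l}\big((1-\theta)t_k-\theta s_k\big)\langle z_k,w-w'\rangle=\theta(1-\theta)\Lambda\|w-w'\|^2.$$

So $w=w'=:(x,y)$.

Finally, $\sum_{k\in J_l}\sigma_k^2\to0$. By (a) and the Cauchy–Schwarz inequality,

$$\sum_{k\in J_l}\sigma_k\|z_{k+1}-z_k\|\leqslant C\sum_{k\in J_l}\sigma_k(r_k+\sigma_k)\to0.$$

We may therefore replace $z_{k+1}$ by $z_k$ in $\Phi_k$, and we obtain

$$\sum_{k\in J_l}\Phi_k\to2\Lambda\big[\theta\langle f_1(x^*)-x^*,x-x^*\rangle+(1-\theta)\langle f_2(y^*)-y^*,y-y^*\rangle\big].$$

The limit is nonpositive by (1.7). □

**Theorem 3.4.** *Assume (1.5), (A1)–(A4), (Bal) and (Mix). Then $0<\theta<1$, and the sequence generated by Algorithm 3.1 converges strongly to the unique solution $z^*\in\Gamma$ of (1.7).*

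*Proof.* Partition the large integers into consecutive intervals $J_l=[m_l,m_{l+1})$ with $L\leqslant\sigma(J_l)\leqslant L+2$. The proof has four steps.

**Step 1.** $0<\theta<1$.

By (Mix) and Lemma 2.4(2), $t(J_l)\geqslant c$ and $s(J_l)\geqslant c$. So (Bal) excludes $\theta=0$ and $\theta=1$.

**Step 2.** For large $l$,

$$c\min_{m_l\leqslant k\leqslant m_{l+1}}a_k\leqslant C\sum_{k\in J_l}(D_k+\sigma_k^2). \tag{3.6}$$

Call the minimum $a$. We may suppose $a>0$. Put $\lambda_k=X_k/(X_k+Y_k)$. Since $X_k+Y_k\geqslant\sqrt a$, we have $\lambda_k\leqslant X_k/\sqrt a$ and $1-\lambda_k\leqslant Y_k/\sqrt a$. Also

$$|\lambda_{k+1}-\lambda_k|=\frac{|(X_{k+1}-X_k)Y_k-X_k(Y_{k+1}-Y_k)|}{(X_k+Y_k)(X_{k+1}+Y_{k+1})}\leqslant\frac{\|z_{k+1}-z_k\|}{\sqrt a}.$$

Inserting these $\lambda_k$ in (1.6) and using (3.3) and (Mix) proves (3.6).

**Step 3.** $\{z_k\}$ is bounded.

Let $E_l\geqslant0$ be the maximum of $\sum_{k\in J}\Phi_k$ over all subintervals $J\subset J_l$, including the empty one. By (3.2),

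$$a_{k'}\leqslant a_k+E_l\quad(m_l\leqslant k\leqslant k'\leqslant m_{l+1}),\qquad a_{m_{l+1}}\leqslant a_{m_l}-\kappa\sum_{k\in J_l}D_k+E_l. \tag{3.7}$$

In particular, the minimum in (3.6) is at least $a_{m_{l+1}}-E_l$. With $\kappa'=\kappa c/C$, it follows that

$$a_{m_{l+1}}\leqslant\frac{a_{m_l}}{1+\kappa'}+E_l+\kappa\sum_{k\in J_l}\sigma_k^2. \tag{3.8}$$

Let $M_l=\max\{\sqrt{a_k}:m_l\leqslant k\leqslant m_{l+1}\}$. The definition of $\Phi_k$ gives $E_l\leqslant CM_l$. Then (3.7) gives $M_l^2\leqslant a_{m_l}+CM_l$, so $M_l\leqslant\sqrt{a_{m_l}}+C$. Now (3.8) yields

$$a_{m_{l+1}}\leqslant\frac{a_{m_l}}{1+\kappa'}+C\big(\sqrt{a_{m_l}}+1\big).$$

Hence $\{a_{m_l}\}$ is bounded, and so is $\{M_l\}$.

**Step 4.** $z_k\to z^*$.

Lemma 3.3, applied to the subintervals defining $E_l$, gives $E_l\to0$. Since $\sum_{k\in J_l}\sigma_k^2\to0$, inequality (3.8) gives $a_{m_l}\to0$. Then $a_k\to0$ by (3.7). □

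For relatively compact iterates, (Mix) can be replaced by the condition $0<\theta<1$.

**Proposition 3.5.** *Assume (1.5), (A1)–(A4) and (Bal) with $0<\theta<1$. If $\{z_k\}$ is relatively compact, then $z_k\to z^*$. In particular, this holds for bounded iterates when $H_1$ and $H_2$ are finite-dimensional.*

*Proof.* Fix any $L>0$ and take consecutive intervals $J_l=[m_l,m_{l+1})$ with $\sigma(J_l)\to L$. Then (3.7) holds, and $E_l\to0$ by Lemma 3.3.

Let $k_l$ minimize $r_k$ among the first $\lfloor(\sup_{k\geqslant m_l}\sigma_k)^{-1/2}\rfloor$ indices of $J_l$. Then $\sigma([m_l,k_l))\to0$, and $r_{k_l}\to0$ by (a) in the proof of Lemma 3.3. Compactness and Lemma 2.3 give $\operatorname{dist}(z_{k_l},\Gamma)\to0$. Applying (3.5) to the projection of $z_{k_l}$ onto $\Gamma$, we get

$$\|z_k-z_{k_l}\|\leqslant C_1L+o(1)\qquad(k_l\leqslant k\leqslant m_{l+1}).$$

For these $k$ we have $X_k^2\geqslant\frac12X_{k_l}^2-C_1^2L^2-o(1)$, and similarly for $Y_k$. With $\vartheta=\min\{\theta,1-\theta\}$, condition (Bal) gives

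$$\sum_{k\in J_l}D_k\geqslant\tfrac12\vartheta La_{k_l}-C_1^2L^3-o(1).$$

By (3.7), $(1+\kappa\vartheta L/2)a_{m_{l+1}}\leqslant a_{m_l}+\kappa C_1^2L^3+o(1)$, and therefore $\limsup a_k\leqslant2C_1^2L^2/\vartheta$. Let $L\to0$. □

We turn to necessity. A *planar system* is an instance of Algorithm 3.1 with the following data:

* $H_1=H_2=\mathbb R^2$, $H_3=\mathbb R$, and $A=B$ is the first coordinate;
* $p=q=1$, and $\gamma_k$ and all the weights in (1.3) equal $1/2$;
* $f_1,f_2$ are constant, and their values and $x_0,y_0$ have norm at most $1$;
* $U=U_1$ and $T=T_1$ are continuous and quasi-nonexpansive, with $F(U)=F(T)=\{0\}$.

In a planar system, the passage from $(x_k,y_k)$ to $(u_k,v_k)$ replaces both first coordinates by their mean and keeps the second coordinates.

**Lemma 3.6.** *Suppose that for every $R$ some planar system has $\sup_k\|z_k\|>R$. Then there are data in $H_1=H_2=H_3=\ell_2$ satisfying (A1)–(A4) for which $\{z_k\}$ is unbounded. These data have $p=q=1$, continuous quasi-nonexpansive $U,T$, constant $f_1,f_2$, and $\Gamma=\{0\}$. If the planar mappings are rotations, then $U,T$ are linear isometries.*

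*Proof.* For $l\geqslant1$ take a planar system, marked by the superscript $(l)$, with $\sup_k\|z_k^{(l)}\|>4^l$. On $\ell_2(\mathbb R^2)\cong\ell_2$ define

$$U\big((x^l)_l\big)=\big(2^{-l}U^{(l)}(2^lx^l)\big)_l ,$$

and define $T$ in the same way. Let $A=B$ take the first coordinate of each block. Let the $l$-th blocks of $f_1,f_2,x_0,y_0$ be $2^{-l}$ times those of the $l$-th system.

The mapping $U$ is continuous on each block and does not increase the norm of any block. Hence it is continuous and quasi-nonexpansive, with $F(U)=\{0\}$. Weak convergence implies convergence in every block, so $I-U$ is demiclosed at the origin. The same holds for $T$. The $l$-th block of $z_k$ is $2^{-l}z_k^{(l)}$, so $\sup_k\|z_k\|>2^l$ for all $l$. □

**Theorem 3.7.** *Assume (1.5).*

1. *If (Bal) fails, then Algorithm 3.1 diverges for some data in $H_1=H_2=H_3=\mathbb R$ satisfying (A1)–(A4).*
2. *If (Mix) fails, then Algorithm 3.1 is unbounded for some data in $\ell_2$ as described in Lemma 3.6.*

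*Proof.* (1) Take $p=q=1$, $A=B=U_1=T_1=I$, $f_1\equiv1$, $f_2\equiv0$ and $z_0=0$, with $\gamma_k$ and all weights equal to $1/2$. Then $h_k=(x_k+y_k)/2\in[0,1]$ satisfies $2(h_{k+1}-h_k)=t_k-\sigma_kh_k$. If $h_k\to\theta$, then along any sequence of windows

$$t(J_l)-\theta\sigma(J_l)=2(h_{n_l}-h_{m_l})+\sum_{k\in J_l}\sigma_k(h_k-\theta)\to0.$$

So convergence implies (Bal).

(2) Fix $R\geqslant1$. By Lemma 3.6, it suffices to find a planar system with $\|z_n\|>R$ for some $n$. We take $f_1\equiv f_2\equiv(1,0)$ and $x_0=y_0=(1,0)$.

**Step 1.** Reduction to the choice of a finite orbit.

Suppose that we prescribe $\widetilde u_k,\widetilde v_k$ for $k<n$, and compute $z_{k+1}$ from (3.1) and $u_k,v_k$ from (1.3). Suppose that the $u_k$, $k<n$, are pairwise distinct, that the same holds for the $v_k$, and that

$$\langle\widetilde u_k,u_k-\widetilde u_k\rangle>0,\qquad\langle\widetilde v_k,v_k-\widetilde v_k\rangle>0\qquad(k<n). \tag{3.9}$$

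The first inequality means that $\|2\widetilde u_k-u_k\|<\|u_k\|$. Choose continuous functions $\varphi_k:\mathbb R^2\to[0,1]$ with disjoint supports and $\varphi_k(u_k)=1$, and put

$$Uu=\|u\|\sum_{k<n}\varphi_k(u)\frac{2\widetilde u_k-u_k}{\|u_k\|}.$$

Then $U$ is continuous, $U0=0$, $\|Uu\|<\|u\|$ for $u\ne0$, and $(u_k+Uu_k)/2=\widetilde u_k$. Defining $T$ likewise gives a planar system with the prescribed orbit.

**Step 2.** Construction of the growing part of the orbit.

Let $K\geqslant300$ be a constant depending only on $R$, to be fixed in Step 3. Since (Mix) fails, there are intervals with arbitrarily large $\sigma$ and with $\mathcal G<K^{-2}$. By Lemma 2.4(1), a subinterval $J=[m,n)$ of one of them satisfies

$$m\geqslant1,\qquad\sigma_k\leqslant K^{-2}\ \ (k\geqslant m-1),\qquad16R^2\leqslant\sigma(J)\leqslant16R^2+1,\qquad\mathcal G(J)<K^{-2}.$$

Let $(\lambda_k)$ be a minimizer in (1.6). Choose $e_k$ strictly greater than the $k$-th summand, with $\sum_{k\in J}e_k\leqslant K^{-2}$. Define

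$$b_m=\frac14,\qquad b_{k+1}=b_k+\frac{\sigma_k}{16R}-Ke_k,\qquad(\xi_k,\eta_k)=b_k\Big(\sin\frac{\pi\lambda_k}2,\ \cos\frac{\pi\lambda_k}2\Big).$$

Then $1/8\leqslant b_k\leqslant2R$ for $m\leqslant k\leqslant n$, and $b_n>R$. We want an orbit with

$$u_k=(\tfrac12,\xi_k),\qquad v_k=(\tfrac12,\eta_k)\qquad(m\leqslant k\leqslant n). \tag{3.10}$$

For $k\in J$ put

$$\widetilde\xi_k=\frac{\xi_{k+1}}{1-t_k},\quad\widetilde\eta_k=\frac{\eta_{k+1}}{1-s_k},\quad g_k=\widetilde\xi_k(\widetilde\xi_k-\xi_k),\quad g_k'=\widetilde\eta_k(\widetilde\eta_k-\eta_k),$$

and define $\omega_k$ by

$$(2-\sigma_k)\omega_k=\frac{\sigma_k}2-2(1-t_k)g_k-2(1-s_k)g_k'. \tag{3.11}$$

We prescribe

$$\widetilde u_k=(\tfrac12-2g_k-\omega_k,\ \widetilde\xi_k),\qquad\widetilde v_k=(\tfrac12-2g_k'-\omega_k,\ \widetilde\eta_k).$$

By (3.1) and (3.11), the first coordinates of $x_{k+1}$ and $y_{k+1}$ add up to $1$, and their second coordinates are $\xi_{k+1}$ and $\eta_{k+1}$. Thus (3.10) holds at $k+1$. Its validity at $k=m$ will be arranged in Step 4.

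Under (3.10),

$$\langle\widetilde u_k,u_k-\widetilde u_k\rangle=\frac{\omega_k}2-(2g_k+\omega_k)^2\geqslant\frac{\omega_k}2-8g_k^2-2\omega_k^2,$$

and similarly for $v_k$. Hence (3.9) holds on $J$ provided that

$$32\max\{g_k^2,(g_k')^2\}<\omega_k<\tfrac18. \tag{3.12}$$

**Step 3.** Proof of (3.12).

In this step, constants $C$ depend on $R$ but not on $K$. Put $\zeta_k=e_k+\sigma_k^2>0$, and let $d_k$ be the distance between $(\xi_k,\eta_k)$ and $(\xi_{k+1},\eta_{k+1})$. Since $Ke_k\leqslant\sqrt{e_k}$,

$$d_k\leqslant|b_{k+1}-b_k|+\pi R|\lambda_{k+1}-\lambda_k|\leqslant\sigma_k+(1+\pi R)\sqrt{e_k}.$$

So $d_k^2\leqslant C\zeta_k$. We also have $|\widetilde\xi_k|\leqslant4R$ and $|\widetilde\xi_k-\xi_k|\leqslant d_k+4R\sigma_k$, and the same bounds hold for $\eta$. Therefore

$$\max\{g_k^2,(g_k')^2\}\leqslant C\zeta_k. \tag{3.13}$$

From $|\xi_k|\leqslant\pi R\lambda_k$ and $|\eta_k|\leqslant\pi R(1-\lambda_k)$ we get

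$$t_k\xi_{k+1}^2+s_k\eta_{k+1}^2\leqslant2\pi^2R^2e_k+2d_k^2\leqslant C\zeta_k.$$

Now add the identity

$$2(1-t_k)g_k=\xi_{k+1}^2-\xi_k^2+(\xi_{k+1}-\xi_k)^2+\frac{2t_k}{1-t_k}\xi_{k+1}^2$$

to its analogue for $g_k'$. Since $1/4\leqslant b_k+b_{k+1}\leqslant4R$, we obtain

$$2(1-t_k)g_k+2(1-s_k)g_k'\leqslant b_{k+1}^2-b_k^2+C\zeta_k\leqslant\frac{\sigma_k}4-\frac{Ke_k}4+C\zeta_k.$$

As $\sigma_k\geqslant K\sigma_k^2$, equation (3.11) gives

$$(2-\sigma_k)\omega_k\geqslant(K/4-C)\zeta_k. \tag{3.14}$$

Take one constant $C\geqslant1$ for which both (3.13) and (3.14) hold, and set $K=300C$. Then $\omega_k\geqslant37C\zeta_k$, which proves the first inequality in (3.12). Since $\zeta_k\leqslant2K^{-2}$, inequality (3.13) gives $|g_k|,|g_k'|\leqslant1/200$. So $\omega_k<1/8$ by (3.11).

These finitely many inequalities are strict and depend continuously on the numbers $\xi_k,\eta_k$. After a small perturbation we may therefore assume that the $\xi_k$ are pairwise distinct and that the $\eta_k$ are pairwise distinct. We keep (3.12), the inequality $\xi_n^2+\eta_n^2>R^2$, and the bounds $|\xi_m|,|\eta_m|<0.255$.

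**Step 4.** Construction of the initial part of the orbit.

For $k<m-1$ prescribe $\widetilde u_k=\widetilde v_k=(1-\varepsilon)u_k$, where $0<\varepsilon<1/(4m)$. Then $u_k=v_k=(h_k,0)$ for $k\leqslant m-1$, with

$$h_0=1,\qquad h_{k+1}=\frac{\sigma_k}2+\Big(1-\frac{\sigma_k}2\Big)(1-\varepsilon)h_k .$$

Thus $3/4\leqslant h_k\leqslant1$, and (3.9) holds for $k<m-1$. Each $h_k$ is a polynomial in $\varepsilon$ of degree exactly $k$, so we can choose $\varepsilon$ to make $h_0,\dots,h_{m-1}$ distinct. These points also differ from those in (3.10).

Finally, put $h=(1-\sigma_{m-1})/(2-\sigma_{m-1})\in[0.49,0.5]$ and prescribe

$$\widetilde u_{m-1}=\Big(h,\frac{\xi_m}{1-t_{m-1}}\Big),\qquad\widetilde v_{m-1}=\Big(h,\frac{\eta_m}{1-s_{m-1}}\Big).$$

This gives (3.10) at $k=m$. For $k=m-1$, both inner products in (3.9) are at least $0.49\cdot0.25-0.26^2>0$.

Step 1 now provides a planar system with $\|z_n\|^2\geqslant\xi_n^2+\eta_n^2>R^2$. □

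Weakly convergent sequences are bounded, so Theorems 3.4 and 3.7 answer the question of Section 1.

**Corollary 3.8.** *For sequences satisfying (1.5), the following are equivalent.*

1. *Algorithm 3.1 converges strongly to a point of $\Gamma$ for all Hilbert spaces, all data satisfying (A1)–(A4), and all initial points.*
2. *It converges weakly in all these cases.*
3. *Conditions (Bal) and (Mix) hold.*

**Remark 3.9.** We compare these results with [14, Theorem 3.3].

(a) If $s_k=t_k$, then (Bal) holds with $\theta=1/2$, and (Mix) holds by Lemma 2.4(3) with one-point intervals. This recovers that theorem.

(b) The limit depends on the viscosity sequences only through $\theta$. If $f_1\equiv u$ and $f_2\equiv v$, it minimizes $\theta\|x-u\|^2+(1-\theta)\|y-v\|^2$ over $\Gamma$.

(c) Theorem 3.4 allows $t_ks_k=0$ for every $k$, so at most one contraction need be evaluated in each step.

(d) The restriction $\rho<1/\sqrt2$ of [5, 14] is not needed. For a single sequence, the range $\rho<1$ is already standard in viscosity methods [7, 10].

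## 4. Examples

We call a pair satisfying (1.5) *admissible* if it has the equivalent properties of Corollary 3.8.

**Example 4.1** (Convergent ratio). Suppose that $\sigma_k>0$ and $t_k/\sigma_k\to\theta$. Then (Bal) holds. By Lemma 2.4(3) and Theorem 3.4, the pair is admissible exactly when $0<\theta<1$. In particular, $t_k=(k+2)^{-a}$ and $s_k=(k+2)^{-b}$, with $a,b\in(0,1]$, form an admissible pair only when $a=b$. If $a\ne b$, the iterates can be unbounded, although either sequence would work if it were used in both spaces.

**Example 4.2** (Random choice). Let $\sigma_k=1/(k+2)$ and $0<\theta<1$. Independently at each step, take $(t_k,s_k)=(\sigma_k,0)$ with probability $\theta$, and $(0,\sigma_k)$ otherwise. The pair is almost surely admissible.

Indeed, let $J_j=\{2j,2j+1\}$, and let $\chi_j$ be the indicator that the two choices in $J_j$ differ. The series

$$\sum_k(t_k-\theta\sigma_k)\qquad\text{and}\qquad\sum_j\big(\chi_j-2\theta(1-\theta)\big)\sigma(J_j)$$

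have independent centered terms with summable variances, so they converge almost surely. The first gives (Bal). By Lemma 2.4(2), $\mathcal G(J_j)\geqslant\chi_j\sigma(J_j)/C$. The second series and Lemma 2.4(1) then give (Mix).

**Example 4.3** (Taking turns). Let $\sigma_k=1/(k+2)$ and $\nu\geqslant0$. Round $J_j$, $j\geqslant1$, consists of $N_j=\lceil j^\nu\rceil$ steps with $t_k=\sigma_k$, followed by $N_j$ steps with $s_k=\sigma_k$. *This pair is admissible if and only if $\nu\leqslant1$.* In other words, turns near step $k$ may have length of order $\sqrt k$, but not of any higher power of $k$.

To prove this, note that $k+2\asymp j^{\nu+1}$ on $J_j$. Hence $t(J_j)\asymp s(J_j)\asymp1/j$ and $|t(J_j)-s(J_j)|=O(j^{-2})$. Thus (Bal) holds with $\theta=1/2$ for every $\nu$. If $\nu\leqslant1$, Lemma 2.4(3) gives (Mix).

Let $\nu>1$ and $w_j=j^{(\nu+1)/2}$. For $k\in J_j$ put $\lambda_k=\min\{1,d(k)/w_j\}$, where $d(k)$ is the distance from $k$ to the set $\{i:t_i>0\}$. Round $j$ contributes

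$$O(1/w_j+w_jj^{-\nu-1})=O(j^{-(\nu+1)/2})$$

to the sum in (1.6). These contributions are summable. So $\sup_n\mathcal G([m,n))\to0$ as $m\to\infty$, and (Mix) fails.

The mappings in Theorem 3.7(2) are fitted to one orbit. For the following sequences, linear isometries suffice. The proof uses the device of alternating small rotations with a projection, known from the quantum Zeno effect [9].

**Proposition 4.4.** *Let $N_i,P_i$ be positive integers and let $\delta_i\in(0,1)$, with $\delta_i\to0$ and $P_i\delta_i\to\infty$. Let stage $i$ consist of $P_i$ rounds of $2N_i$ steps. In each of these rounds, put $t_k=\delta_i$ at the first step and $s_k=\delta_i$ at step $N_i+1$, and let all other values be zero.*

*The pair is admissible if and only if $\sup_iN_i\delta_i<\infty$. Otherwise the iterates are unbounded for a problem in $\ell_2$ with linear isometries $U,T$, constant $f_1,f_2$, and $\Gamma=\{0\}$.*

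*Proof.* Condition (Bal) holds with $\theta=1/2$. If $N_i\delta_i$ is bounded, Lemma 2.4(3) applied to the rounds gives (Mix).

Otherwise restrict $i$ to a subsequence with $N_i\delta_i\to\infty$, and write $N,P,\delta$ for $N_i,P_i,\delta_i$. Fix $R>0$ and choose $\phi\in(0,\pi/4)$ with $\tan2\phi>R$. For each large $i$, consider the planar system with $f_1\equiv(0,1)$, $f_2\equiv0$ and $z_0=0$, in which $U$ and $T$ are the rotations through the angles

$$\frac{2\sqrt2\,\pi\cos\phi}N\qquad\text{and}\qquad\frac{2\sqrt2\,\pi\sin\phi}N .$$

By Lemma 3.6, it suffices to show that one of these systems has $\sup_k\|z_k\|>R$. Suppose that none does.

Let $\Pi$ be the orthogonal projection of $\mathbb R^4$ onto $\{Ax=By\}$. This subspace has the orthonormal basis

$$\mathbf e_0=(1,0,1,0)/\sqrt2,\qquad\mathbf e_1=(0,1,0,0),\qquad\mathbf e_2=(0,0,0,1).$$

A step without viscosity is the linear map $S=W\Pi$, where $W=\frac12(I+U\oplus T)=I+O(1/N)$. Put $\mathbf n=\cos\phi\,\mathbf e_1+\sin\phi\,\mathbf e_2$ and

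$$\Omega z=\pi\big(\langle z,\mathbf e_0\rangle\mathbf n-\langle z,\mathbf n\rangle\mathbf e_0\big).$$

Expanding the rotations gives $\Pi W\Pi=e^{\Omega/N}\Pi+O(N^{-2})$. Both $\Pi W\Pi$ and $e^{\Omega/N}\Pi$ have norm at most $1$. Hence $S^N$ and $S^{N-1}$ equal $Q+O(1/N)$, where $Q=e^\Omega\Pi$.

On the range of $\Pi$, the map $Q$ reverses $\mathbf e_0$ and $\mathbf n$ and fixes their orthogonal complement. Thus $Q$ is symmetric, $Q^2=\Pi$, and

$$\mathbf e_3:=Q\mathbf e_2=-\sin2\phi\,\mathbf e_1+\cos2\phi\,\mathbf e_2 .$$

Let $\Pi_1,\Pi_2$ be the projections onto $H_1\times\{0\}$ and $\{0\}\times H_2$. A round of stage $i$ takes its initial iterate $z$ to

$$\begin{aligned}z'&=S^{N-1}(I-\delta\Pi_2)S^N\big[(I-\delta\Pi_1)Sz+\delta\mathbf e_1\big]\\&=\Pi z+\delta(\mathbf e_1-Vz)+O(\delta^2+1/N),\end{aligned}$$

where

$$Vz=(\Pi\Pi_1\Pi+Q\Pi_2Q)z=\langle z,\mathbf e_0\rangle\mathbf e_0+\langle z,\mathbf e_1\rangle\mathbf e_1+\langle z,\mathbf e_3\rangle\mathbf e_3 .$$

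Apply $\Pi$, sum over the $P$ rounds, and divide by $P\delta$. The mean $\bar z$ of the initial iterates of these rounds satisfies $\|\bar z\|\leqslant R$ and

$$\mathbf e_1-V\bar z=O\Big(\frac1{P\delta}+\delta+\frac1{N\delta}\Big)\to0 .$$

So $Vz=\mathbf e_1$ for some $z$ with $\|z\|\leqslant R$. The vectors $\mathbf e_0,\mathbf e_1,\mathbf e_3$ are linearly independent, so $\langle z,\mathbf e_1\rangle=1$ and $\langle z,\mathbf e_3\rangle=0$. Then $\langle z,\mathbf e_2\rangle=\tan2\phi>R$, a contradiction. □

## 5. Conclusion

Among the pairs of viscosity sequences satisfying (1.5), we have identified those for which Algorithm 3.1 solves every MSECFP (1.2) under (A1)–(A4). The balance condition selects the limit, and the mixing condition prevents the error from avoiding the viscosity by moving between the two spaces.

The necessity statement concerns the whole class of demicontractive problems in Hilbert spaces. For nonexpansive mappings, we have proved that (Mix) is necessary only for the sequences of Proposition 4.4. We have not determined the exact criteria for nonexpansive mappings, for metric projections, or for finite-dimensional spaces.
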